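# THE BIT COMPLEXITY OF EXACT BACKWARD-FORWARD DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward-forward algorithm finds the minimum-error-probability decisions on $N$ symbols with $O(N)$ arithmetic operations. This paper asks what exact decisions cost in bit operations when the data are $L$-bit integers and the numbers of states, symbols and actions are fixed. A three-state example shows that a backward-forward recursion that writes out its cost-to-arrive function at every stage, in any code, must write $\Omega(N^2L)$ bits. Nevertheless, all the decisions can be found in $O(M(NL)\log N)$ bit operations, where $M$ is the cost of integer multiplication. The same upper bound holds for finite-horizon stochastic control and turn-based games. For deterministic on-line detection the logarithmic factor is necessary: a multitape Turing machine needs $\Omega(NL\log N)$ steps, and the cell-probe complexity with word-size data is $\Theta(N\log N)$.

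**Key words.** backward-forward dynamic programming, fixed-interval detection, exact computation, on-line lower bounds

**AMS(MOS) subject classifications.** 90C39, 68Q17, 68Q25, 93E20

## 1. Introduction

Verdú and Poor [1] gave conditions under which a family of sequential problems can be solved by combining a cost-to-arrive function with a cost-to-go function. One of their principal applications is minimum-error-probability detection (see also [2]), where a linear operation count replaces the quadratic count of Hayes, Cover and Riera [3]. Later work has extended the algebraic setting [4] and improved the dependence of sequence detection on the number of states [5]. These counts charge one unit per arithmetic operation. Exact value functions, however, gain digits at every stage, so their evaluation is again quadratic in bit operations. Rounding is adequate when competing decisions are well separated, but it does not settle ties and near ties.

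To state the problem, let a channel have $w$ states and a finite symbol alphabet. For each stage $t$ and symbol $u$ we are given a nonnegative matrix $G_t^u$. Its $(x,y)$ entry is proportional to the probability, starting from state $x$, of the symbol $u$, the next state $y$ and the $t$th observation. We are also given a nonnegative row $F_0$ and column $B_N$. All entries are integers at most $2^L$. Put

$$G_t=\sum_uG_t^u,\qquad F_t=F_{t-1}G_t,\qquad B_{t-1}=G_tB_t. \tag{1}$$

*Fixed-interval detection* asks for a maximizer $u$ of $F_{t-1}G_t^uB_t$ for every $t$. *On-line detection* asks for a maximizer of $F_{t-1}G_t^u\mathbf 1$ before the data of stage $t+1$ are read. For a fixed number, at least three, of states and of symbols, and for $L\ge8$, we prove the following.

(i) No coding of the value functions removes the quadratic cost from the stage-by-stage scheme of [1] (Theorem 4.2).

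(ii) A different scheme solves both problems exactly in $O(M(NL)\log N)$ bit operations, which is $O(N\log^2N)$ for fixed $L$ (Theorem 3.2). This is the order of the cost of obtaining a *single* decision by multiplying the matrices in a balanced tree [6].

(iii) For deterministic on-line detection, that scheme is optimal on multitape Turing machines up to the factor $M(NL)/(NL)$. In the cell-probe model with word-size data it is optimal up to a constant (Theorem 4.3).

The upper bound holds for every integer linear recursion of fixed dimension that is steered by a bounded number of sign tests per stage. It needs no invertibility, contraction, continuity or separation assumption. I know of no earlier subquadratic bound in this generality, or for the detection problem (1).

The closest earlier algorithms treat particular recursions. They include the Lehmer–Knuth–Schönhage gcd algorithm [7], the algorithm of Bell and Schleimer for mapping class groups [8], and the exact shortest-path algorithm of Karczmarz, Nadara and Sokołowski for rational lengths [9]. Matching the precision to the length of a block is the idea of [7]. Frank and Tardos [10] showed, by lattice reduction, that a short vector can replace a long one in all sign tests with small coefficients. The new ingredient here is Lemma 2.1, which bounds the number of severe cancellations in a block by a function of the dimension alone. Its exchange step resembles the one used for barycentric spanners [11].

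The example behind the lower bounds combines rational-base numeration [12] with Turakainen's stochastic embedding [13]. The counting adapts the overlap method [14] and the information-transfer and separator method of Pătraşcu and Demaine [15]. Bounds of this kind for on-line multiplication appear in [14], [16].

The general model is treated in §2 and applied in §3. The lower bounds are proved in §4, and §5 records what is left open.

## 2. Finite-horizon linear model with sign tests

**Glossary of notation.**

- $\|a\|$: the sum of the moduli of the entries of a row $a$. For a matrix, $\|T\|$ is the largest norm of a row, so $\|aT\|\le\|a\|\,\|T\|$.
- $\varepsilon$-*value* of a number $\alpha$: a number $s$ with $|s-\alpha|\le\varepsilon|\alpha|$. If $\varepsilon<1$, it has the sign of $\alpha$, and it vanishes exactly when $\alpha$ does.
- $M(n)$: a bound on the cost of multiplying $n$-bit integers, with $M(n)/n$ nondecreasing and $M(cn)\le c^2M(n)$ for $c\ge 1$. One may take $M(n)=O(n\log n)$ [17]. Division also costs $O(M(n))$ [6].

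Bit operations are steps of a multitape Turing machine. Logarithms are binary, and the horizon $N\ge2$ is known in advance.

### 2.1. Bounding the number of cancellations

Fix an unknown column $z\in\mathbb R^d$, an integer $H\ge1$ and $0<\varepsilon\le1/2$. Let $\mathcal A$ be the set of integer rows of norm at most $H$, and put

$$\Delta=H^d,\qquad \theta=\frac1{4d\Delta^2},\qquad \eta=\frac{\varepsilon}{48d^2\Delta^2}. \tag{2}$$

Note that $3d\eta=\varepsilon\theta/4$. By Cramer's rule and Hadamard's inequality, the coordinates of an element of $\mathcal A$ in any basis drawn from $\mathcal A$ have modulus at most $\Delta$.

A *relay* receives requests $a\in\mathcal A$ and must answer each with an $\varepsilon$-value of $az$. It may itself request $\eta$-values from a source. It keeps a basis $b_1,\dots,b_d\in\mathcal A$ and $\eta$-values $y_r$ of $b_rz$. It starts with the unit rows, whose values it requests from the source. A request $a$ is handled as follows.

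**R1.** Write $a=\sum_r\lambda_rb_r$, and let $m=\max_r|\lambda_ry_r|$. Let $s$ be the sum of those terms $\lambda_ry_r$ whose modulus is at least $\eta m$.

**R2.** If $|s|<\theta m$, request an $\eta$-value $y$ of $az$. Replace $(b_r,y_r)$ by $(a,y)$ for one index $r$ attaining $m$, and reset $s=y$. Call this an *exchange*.

**R3.** Return $s$, rounded to $O(\log(1/\varepsilon))$ significant bits with error at most $\varepsilon|s|/4$.

An exchange has $m>0$, hence $\lambda_r\ne0$, so the stored rows remain a basis.

**Lemma 2.1.** *For every $z$ and every sequence of requests, however long, all answers are $\varepsilon$-values, and at most $d(d+1)/2$ requests are made to the source.*

*Proof.* Since $\eta\le1/2$, we have $|y_r-b_rz|\le2\eta|y_r|$ and $|y_r|\le2|b_rz|$. The terms omitted in R1 contribute at most $d\eta m$. Thus, after R1,

$$|s-az|\le3d\eta m=\varepsilon\theta m/4. \tag{3}$$

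If there is no exchange, (3) gives $|s-az|\le\varepsilon|s|/4$. This includes the case $m=0$. After an exchange the same inequality holds because $2\eta\le\varepsilon/4$. In either case $|s|\le2|az|$, and the rounded answer is in error by at most $\varepsilon|s|/2\le\varepsilon|az|$.

When $a$ replaces $b_r$, the test in R2 and (3) give

$$|az|<2\theta m\le4\theta\Delta|b_rz|=\frac{|b_rz|}{d\Delta}. \tag{4}$$

For the analysis only, choose $c_1,\dots,c_d\in\mathcal A$ successively, with $c_i$ minimizing $|cz|$ among the elements $c\in\mathcal A$ outside the span of $c_1,\dots,c_{i-1}$. The numbers $\mu_i=|c_iz|$ are nondecreasing. For nonzero $a\in\mathcal A$, let $\tau(a)$ be the least $i$ such that $a$ is in the span of $c_1,\dots,c_i$. The choice of $c_{\tau(a)}$ and the bound on coordinates give

$$\mu_{\tau(a)}\le|az|\le d\Delta\,\mu_{\tau(a)}. \tag{5}$$

By (4) and (5), an exchange has $\mu_{\tau(a)}<\mu_{\tau(b_r)}$, and therefore $\tau(a)<\tau(b_r)$. So each exchange lowers the integer $\sum_r\tau(b_r)$.

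This sum is at most $d^2$. It is at least $d(d+1)/2$, because at most $i$ members of a basis have $\tau\le i$. Hence at most $d(d-1)/2$ exchanges follow the $d$ initial requests. □

### 2.2. A tree of relays

Let $N$ be a power of two. Attach a vector $z_v\in\mathbb Z^d$ to each node $v$ of the complete binary tree with $N$ leaves. Leaves have height zero. Put $H_j=2^{2^jL}$, and consider the following properties.

**T1. Bounded linear dependence.** The vector at the root is given, with entries of modulus at most $2^L$. Every other node $v$, of height $j$ and with parent $v'$, satisfies $z_v=T_vz_{v'}$ for an integer matrix with $\|T_v\|\le H_j$.

**T2. Sequential access.** The tree is traversed depth first, from left to right, and $T_v$ is supplied when $v$ is entered. At each leaf $v$, at most $k$ integer rows $a$ with $\|a\|\le2^L$ are presented. The matrices and rows may depend on earlier answers.

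**Theorem 2.2.** *Under T1 and T2, each presented row can be answered, before the traversal continues, with a $2^{-L}$-value of $az_v$. The total number of bit operations is*

$$O\big(d^3(d^2+k)\,M(dNL)\log N\big). \tag{6}$$

*Proof.* Define

$$\varepsilon_0=2^{-L},\qquad \varepsilon_{j+1}=\varepsilon_j\big/\big(48d^2H_j^{2d}\big).$$

Summing a geometric series gives $\log(1/\varepsilon_{j+1})=O(d2^jL)$.

On entering a nonroot node $v$ of height $j$, start a relay for $z_v$ with parameters $H_j$ and $\varepsilon_j$. When this relay needs a value of $az_v$, it sends the request $aT_v$ to its parent. The request is legitimate because

$$az_v=(aT_v)z_{v'},\qquad \|aT_v\|\le H_j^2=H_{j+1},$$

and because the parent's accuracy $\varepsilon_{j+1}$ is the number $\eta$ of (2). The root answers by exact evaluation followed by rounding. Lemma 2.1, applied from the root downward, proves that all answers are correct. It also shows that each internal node receives at most $d(d+1)$ requests altogether.

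Store approximate values as an integer mantissa times a power of two. The exact values $az_v$ are integers of $O(NL)$ bits, so the exponents occupy $O(\log(dNL))$ bits.

At height $j$, fraction-free elimination [18] finds the $\lambda_r$, over a common denominator, with $O(d^3)$ operations on integers of $O(d2^jL)$ bits. After this denominator is cleared, the terms in R1 have mantissas of $O(d2^jL)$ bits. The retained terms differ in modulus by a factor at most $1/\eta$, so their exact sum has a mantissa of that length too. Thus one request, including the formation of $aT_v$ but excluding the parent's work, costs

$$O\big(d^3M(d2^jL)+d\log(dNL)\big).$$

Starting a relay costs no more than handling $d$ requests. There are $N/2^j$ nodes of height $j$, each handling $O(d^2+k)$ requests. Summation over the heights gives (6).

Only the nodes on the current root-to-leaf path are stored. Keep their records consecutively on a tape. Control passes only between adjacent records, so head movement is covered by the same estimate. □

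**Corollary 2.3.** *Let $z_t=K_tz_{t-1}$ for $1\le t\le N$, where $z_0\in\mathbb Z^d$ has entries of modulus at most $2^L$ and the $K_t$ are integer matrices with $\|K_t\|\le2^L$. Suppose that at each time $t$ the sign of $az_t$ is requested for at most $k$ integer rows with $\|a\|\le2^L$. Matrices and rows may depend on earlier answers. Then all the signs can be returned on line, and $z_N$ can be computed exactly, within the bound (6).*

*Proof.* Append at least one identity matrix, so that the number of stages is a power of two. To the node covering the stages $(t_0,t_2]$ attach $z_{t_0}$, and let $t_1$ be its midpoint. The left child has $T_v=I$. The right child has $T_v=K_{t_1}\cdots K_{t_0+1}$, which satisfies the norm bound in T1.

On leaving a node, form the product of its stage matrices from the products of its two children. Then each $T_v$ is available when T2 requires it. These products cost $O(d^3M(NL)\log N)$ in all, and the last of them gives $z_N$. □

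## 3. Application to control and detection problems

Throughout this section the implied constants are polynomial in the numbers of states, actions and symbols.

### 3.1. Stochastic control and turn-based games

Consider the backward recursion on $w$ states

$$J_{t-1}(x)=\mathop{V_{t,x}}_{u}\ \frac{c_t(x,u)+\sum_y n_t(y\mid x,u)J_t(y)}{D_t}. \tag{7}$$

Each $V_{t,x}$ is a minimum or a maximum over a finite action set. The numbers $c_t$, $n_t$, $D_t>0$ and $J_N(x)$ are integers of modulus at most $2^L$. The model may vary with $t$ and need not be discounted.

**Theorem 3.1.** *All optimal actions in (7), at every state and stage, and the exact function $J_0$ can be computed in $O(M(NL)\log N)$ bit operations.*

*Proof.* Represent $J_t$ by the integer column $z=D_{t+1}\cdots D_N\,(J_t,1)$ of dimension $w+1$. Let $\rho(x,u)$ be the row $(n_t(\cdot\mid x,u),c_t(x,u))$. Two actions at $x$ are compared by the sign of $(\rho(x,u)-\rho(x,u'))z$. One scan of the actions finds an optimal action $u_x$, and a second finds all those tied with it.

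The next vector is $Kz$, where $K$ has the rows $\rho(x,u_x)$ followed by $(0,\dots,0,D_t)$. All these rows and their differences have norm at most $2(w+1)2^L$. Apply Corollary 2.3 with time reversed and $L$ increased by $O(\log(w+1))$. □

### 3.2. Detection and smoothing

Besides detection, [1, §4.2] treats maximum a posteriori sequence smoothing. There each arc has a nonnegative weight $g_t(x,y)$, and the weight of a path is the product of its arc weights. The backward-forward method gives the largest weight of a path through each arc.

**Theorem 3.2.** *For nonnegative integer data at most $2^L$, each of the following can be done exactly, with all ties identified, in $O(M(NL)\log N)$ bit operations:*

(a) *on-line detection;*

(b) *fixed-interval detection;*

(c) *ordering the arcs of every stage by the largest weight of a path through them.*

*Proof.* Part (a) is Corollary 2.3 with $z_t=F_t^{\mathsf T}$.

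For the other parts, consider more generally two recursions $F_t=F_{t-1}G_t$ and $B_{t-1}=G'_tB_t$ with known integer matrices. To the node covering $(t_0,t_2]$ attach

$$z_v=F_{t_0}^{\mathsf T}\otimes B_{t_2}\in\mathbb Z^{w^2},$$

padding the horizon with identity matrices if necessary. The root vector is known. With $t_1$ the midpoint, the matrices of the left and right children are, respectively,

$$I\otimes(G'_{t_1+1}\cdots G'_{t_2})\qquad\text{and}\qquad (G_{t_0+1}\cdots G_{t_1})^{\mathsf T}\otimes I.$$

Property T1 holds after $L$ is doubled and increased by a term logarithmic in the numbers of states and symbols.

Compute all the block products beforehand, in $O(M(NL)\log N)$ operations. Do so in the order right subtree, left subtree, node. At each internal node write the products of its children on a tape, and at each leaf write its data. Read backward, this tape supplies them in the order needed for T2.

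The leaf for stage $t$ carries $F_{t-1}^{\mathsf T}\otimes B_t$. Theorem 2.2 therefore gives the sign of $F_{t-1}CB_t$ for the integer matrices $C$ presented there. Taking $C=G_t^u-G_t^{u'}$ proves (b).

For (c), the forward and backward maximum-product recursions are instances of (7). Use Theorem 3.1 to find a maximizing predecessor and a maximizing successor for every state at every stage. Let $G_t$ retain only the selected entry in each column of $g_t$, and let $G'_t$ retain only the selected entry in each row. The two value functions then obey the linear recursions above. The quantities to be compared are $F_{t-1}(x)g_t(x,y)B_t(y)$, and their differences have the form $F_{t-1}CB_t$. □

*Remark.* Corollary 2.3 also applies outside optimization. On a fixed number of strands, each braid generator acts on Dynnikov's integer coordinates by a fixed formula in $+,-,\max,\min$. A braid is trivial exactly when it fixes $(0,1,\dots,0,1)$ [19]. A braid word of length $N$ can therefore be tested for triviality in $O(N\log^2N)$ bit operations. The bound of [8], which covers all compact surfaces, is $O(N\log^3N)$.

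## 4. Lower bounds for backward-forward and on-line detection

### 4.1. A three-state channel

Let $L\ge8$, and put

$$b=\lfloor(L-6)/2\rfloor\ge L/9,\qquad q=2^b,\qquad p=q^2+1.$$

The observations are integers $e$ with $-p<e<q$. Define

$$E=\begin{pmatrix}1&1\\-1&0\\0&-1\end{pmatrix},\qquad K(e)=\begin{pmatrix}p+e&q-p-e\\e&q-e\end{pmatrix},\qquad Q=\begin{pmatrix}1&-2&1\\1&1&-2\end{pmatrix},$$

and

$$G(e)=24p\,\mathbf 1\mathbf 1^{\mathsf T}+EK(e)Q. \tag{8}$$

The entries of $K(e)$ have modulus at most $2p$, so those of $G(e)$ lie between $12p$ and $36p\le2^L$. Since $Q\mathbf 1=0$, every row of $G(e)$ sums to $72p$.

Number the states $0,1,2$. Take $G_t=G(e_t)$, $F_0=(3,2,1)$ and $B_N=\mathbf 1$. The symbol to be detected is the state entered at stage $t$, so $G_t^u$ retains only column $u$ of $G_t$. This describes a channel whose observations are independent and uniform, and whose state moves by the stochastic matrix $G(e_t)/(72p)$. For $L=8$ it is a single fixed channel with six observation letters.

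Every $B_t$ is a positive multiple of $\mathbf 1$. Thus the fixed-interval and on-line problems coincide: both ask for a largest coordinate of $F_t$.

Define

$$\xi_0=\tfrac13,\qquad \xi_t=(p\,\xi_{t-1}+e_t)/q. \tag{9}$$

From $\mathbf 1^{\mathsf T}E=0$ and $QE=3I$ we obtain $F_tE=3(F_{t-1}E)K(e_t)$. Also $F_0E=(1,2)$ and

$$(\xi_{t-1},1-\xi_{t-1})K(e_t)=q\,(\xi_t,1-\xi_t).$$

Consequently,

$$\big(F_t(0)-F_t(1),\ F_t(0)-F_t(2)\big)=3(3q)^t\,(\xi_t,1-\xi_t). \tag{10}$$

So $0$ is the only correct decision when $0<\xi_t<1$, and it is incorrect when $\xi_t\notin[0,1]$.

Call an observation sequence *confined* if all its $\xi_t$ lie in $(0,1)$. Since $p\equiv2\pmod3$, induction shows that $3q^t\xi_t$ is an integer not divisible by $3$. Hence $p\xi_t$ is never an integer. A confined sequence of length $t$ therefore has exactly $q$ confined extensions by one letter. These are the consecutive integers in $(-p\xi_t,\ q-p\xi_t)$, all of which belong to the alphabet.

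Generate a *random confined sequence* by choosing independent uniform ranks in $\{1,\dots,q\}$, and taking at each stage the extension of that rank.

**Lemma 4.1.** *Let two distinct confined sequences of length $t$ agree in their first $t-\ell$ letters. Append to both the same $\ell$ letters, chosen so that the second remains confined. Then the decision $0$ at stage $t+\ell$ is required for the second sequence and incorrect for the first.*

*Proof.* Let $\delta_1,\dots,\delta_\ell$ be the differences between the letters at stages $t-\ell+1,\dots,t$. By (9),

$$\xi_t-\xi'_t=q^{-\ell}\sum_{j=1}^{\ell}\delta_j\,p^{\ell-j}q^{j-1}.$$

Let $j$ be the first index with $\delta_j\ne0$. The two letters there extend the same confined sequence, so $0<|\delta_j|<q$. The sum divided by $q^{j-1}$ is an integer congruent to $\delta_j$ modulo $q$, and is therefore nonzero. Thus $|\xi_t-\xi'_t|\ge q^{-\ell}$.

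Each common letter multiplies the difference by $p/q>q$, so $|\xi_{t+\ell}-\xi'_{t+\ell}|>1$. Since $\xi'_{t+\ell}\in(0,1)$, we have $\xi_{t+\ell}\notin[0,1]$. The result follows from (10). □

### 4.2. Coded backward-forward recursions

Theorem 4.1 of [1] expresses the solution at a stage through its local data and the two value functions. We keep that structure, but allow arbitrary representations and maps. A *coded backward-forward detector* has the form

$$\phi_t=f_t(\phi_{t-1},e_t),\qquad \psi_{t-1}=h_t(e_t,\psi_t),\qquad \hat u_t=W_t(\phi_{t-1},e_t,\psi_t), \tag{11}$$

where $\phi_0$ and $\psi_N$ are fixed and the $\phi_t$ are binary strings of variable length. Rational, modular, logarithmic and variable-precision floating-point representations are all allowed.

**Theorem 4.2.** *If (11) is correct on every observation sequence of the channel (8), then on some sequence the strings $\phi_t$ have total length at least $b\lfloor N^2/4\rfloor-2N$.*

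*Proof.* Use a random confined sequence. Fix $0<t<N$, put $\ell=\min(t,N-t)$, and condition on the first $t-\ell$ letters. The next $\ell$ letters have $q^\ell$ equally likely values.

These values give distinct strings $\phi_t$. Otherwise, two of them followed by a common continuation would produce the same decision at stage $t+\ell$, contrary to Lemma 4.1.

The average length of $2^{b\ell}$ distinct binary strings is at least $b\ell-2$. Sum the expectations over $t$, using $\sum_t\min(t,N-t)=\lfloor N^2/4\rfloor$. □

Writing out the cost-to-arrive function at every stage thus takes $\Omega(N^2L)$ bit operations. The on-line algorithm of Theorem 3.2 must retain the same information, but it touches only a small part of it at a typical stage. We next bound how small that part can be.

### 4.3. Arbitrary on-line detectors

An on-line Turing machine has a one-way input tape, and prints decision $t$ before reaching the data of stage $t+1$.

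In the cell-probe model, memory consists of at most $2^\beta$ cells of $\beta$ bits. At each stage the detector receives the stage number and the current data, reads and writes cells, and announces its decision. Only the cells persist between stages, and only accesses to them are charged.

**Theorem 4.3.** *Consider deterministic on-line detection with a fixed number, at least three, of states and of symbols. Let $L\ge8$ and let $N$ be sufficiently large.*

(a) *Every multitape Turing machine needs $\Omega(NL\log N)$ steps in the worst case.*

(b) *If $\beta\ge\max(L,\log N)$, then $\Omega(NL\log N/\beta)$ cell probes are necessary in the worst case, and $O(N+NL\log N/\beta)$ suffice. In particular, for $L=\beta$ the complexity is $\Theta(N\log N)$.*

*Both lower bounds hold for the channel (8).*

*Proof.* By discarding at most half of the stages, assume that $N$ is a power of two. Run the detector on a random confined sequence.

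Consider an internal node of the binary tree on the stages, whose two halves have length $\ell$. Let $X$ and $Y$ be the sets of memory cells, or work-tape squares, accessed during the first and the second half. Put $c=|X\cap Y|$.

For a cell in $X\cap Y$, its last access in the first half and its first access in the second half are consecutive accesses to that cell. This pair of accesses determines the node. Hence, if $A$ is the total number of accesses,

$$\sum_{\text{nodes}}c\le A,\qquad \sum_{\text{nodes}}(|X|+|Y|)\le A\log N. \tag{12}$$

Fix a node, and condition on all ranks outside its first half. There remain $q^\ell$ equally likely runs, indexed by $\sigma$, which agree until the first half begins. They have the following property.

$(*)$ *For $\sigma\ne\sigma'$, the two configurations at the midpoint cannot agree on all of $Y_{\sigma'}$ and, for a Turing machine, also on the control state and head positions.*

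Indeed, if they did, we could continue run $\sigma$ with the second-half letters of run $\sigma'$. The detector would repeat the second half of run $\sigma'$ step by step and end it with the decision $0$. By Lemma 4.1 that decision is incorrect.

(a) We may suppose that the machine always stops within $(NL)^2$ steps, since otherwise the bound holds. On each tape, $X$ and $Y$ are intervals. Describe a run by the endpoints of these intervals, together with the control state, head positions and contents of $X\cap Y$ at the midpoint.

Squares of $Y\setminus X$ still hold at the midpoint what they held before the first half. Thus $(*)$ shows that distinct runs have distinct descriptions. If the tape alphabet has $\gamma$ letters, there are at most $(NL)^{O(1)}\gamma^c$ descriptions with a given $c$. It follows that

$$\sum_\sigma(2\gamma)^{-c_\sigma}\le(NL)^{O(1)}.$$

Jensen's inequality gives

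$$\mathbb E\,c\ge\frac{b\ell-O(\log(NL))}{\log(2\gamma)},$$

and this remains true when the conditioning is removed. For $\ell\ge\sqrt N$ the right side is $\Omega(b\ell)$. There are $\Omega(\log N)$ such levels, each with $N/(2\ell)$ nodes. By (12), $\mathbb EA=\Omega(Nb\log N)$. Each step accesses a bounded number of squares, and $b\ge L/9$, which proves (a).

(b) Group the runs according to the set $X\cap Y$ and its contents at the midpoint. There are at most $2^{2\beta c}$ groups with a given $c$.

Color the cells red or blue, independently and uniformly. Say that a coloring *fits* $\sigma$ if $X_\sigma\setminus Y_\sigma$ is red and $Y_\sigma\setminus X_\sigma$ is blue. This has probability $2^{-(|X_\sigma|+|Y_\sigma|-2c_\sigma)}$.

No coloring fits two runs $\sigma\ne\sigma'$ of one group. Suppose that one did, and take a cell of $Y_{\sigma'}$. If it lies in the common intersection, it has the same midpoint contents in both runs. Otherwise it is blue, so it belongs to neither $X_\sigma$ nor $X_{\sigma'}$, and again its contents agree. This contradicts $(*)$.

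The fitting probabilities within a group therefore sum to at most one. Hence

$$\sum_\sigma2^{-(|X_\sigma|+|Y_\sigma|+2\beta c_\sigma)}\le\sum_{c\ge0}4^{-c}<2.$$

By Jensen's inequality, $\mathbb E(|X|+|Y|+2\beta c)\ge b\ell-1$. Removing the conditioning, summing over the nodes and using (12), we obtain

$$(\log N+2\beta)\,\mathbb EA\ \ge\ \tfrac12\,bN\log N-N.$$

Since $\beta\ge\log N$, the lower bound follows.

For the upper bound, use the algorithm of Theorem 3.2(a). A record at height $j$ has $O(2^jL+\log(NL))$ bits, and so occupies $O(1+2^jL/\beta)$ cells. By Lemma 2.1 it is read and rewritten a bounded number of times for each of the $O(N/2^j)$ nodes at that height. Summing over $j$ gives $O(N+NL\log N/\beta)$. □

## 5. A look at the remaining gaps

For fixed-interval detection, Theorem 4.2 concerns the scheme (11), and Theorem 4.3 concerns detectors that answer on line. No superlinear lower bound is proved for unrestricted off-line algorithms, or for randomized algorithms that may err.

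The upper bounds are polynomial in the number of states, but of higher degree than in the ordinary recursions, so the gain is for long horizons. They also use the linearity of each stage once its decisions are fixed. The model of [1] admits nonlinear generating operators, for which exact values may have exponentially many digits. Those operators are not covered here.
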